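# Static port costs for the Multiple Spanning Tree Protocol: nearly tight bounds on link utilization after failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

When links fail in a network running the Multiple Spanning Tree Protocol, each tree is rebuilt as a shortest path tree for port costs that were set beforehand. We determine, up to polylogarithmic factors, how close the rebuilt trees can stay to an optimal multicommodity flow in the surviving network. For every network with $n$ switches, we construct port costs that depend on neither the traffic nor the failures. If each demand is shared equally among the trees, then after any $f$ link failures the maximum link utilization is within a factor $O((1+f)\log n)$ of optimal, for arbitrary capacities. In $\lambda$-edge-connected networks with equal capacities, the factor is also $O(\log n+(f/\lambda)\log^2 n)$. The number of trees and the integer costs are polynomial in $n$ and in the ratio between the largest and smallest capacity. Conversely, for $f\ge 2\lambda$, some such networks force a factor $\Omega((f/\lambda)/\log^2(f/\lambda))$, even for a single known demand. With $K$ trees, the same lower bound divided by $\log(2K)$ holds even if traffic may be reassigned after the failures.

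*Keywords:* Traffic Engineering, Multiple Spanning Tree Protocol, Link Failures, Oblivious Routing, Random Shortest Paths

## 1. Introduction

Switched Ethernet networks contain more links than a spanning tree needs, and the spare links serve two purposes. The Multiple Spanning Tree Protocol (MSTP) uses them to spread traffic, by giving different trees to different virtual local area networks (VLANs). It also uses them to repair these trees when links fail.

One mechanism governs both tasks. For each tree, the operator assigns a BridgeID to every switch and a PortCost to every port. The switch with the lowest BridgeID becomes the root, and the protocol activates a shortest path tree towards it. After a failure, the computation is repeated with the same values.

Fortz, Gouveia and Joyce-Moniz [1] study how to choose the trees so as to minimize the maximum link utilization. They leave the PortCosts aside, since any chosen tree can be realized by suitable costs. However, many cost vectors realize the same tree, and they behave very differently after a failure. One of them may replace a failed backbone link by another backbone link, and another by a link of negligible capacity. A single cost vector has to serve exponentially many failure scenarios.

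In this paper, we ask how well it can do so. Our benchmark is an optimal fractional multicommodity flow, recomputed with full knowledge of the traffic and the failures. We obtain two results.

**Upper bound (Theorem 2).** Every network has a fixed family of configurations, sharing each demand equally, whose utilization is within a factor
$$O\big((1+\phi(F))\log n\big)$$
of the benchmark, for all demands and all sets $F$ of failed links simultaneously. Here $\phi(F)\le |F|$ counts the failed links, with a discount for those in well-connected parts of the network. With equal capacities and edge-connectivity $\lambda$, we have $\phi(F)=O(|F|\log n/\lambda)$. Such a network therefore keeps the factor $O(\log n)$ under any $\lambda/\log n$ failures. The family and its costs have size polynomial in $n$ and the capacity ratio. The leading $\log n$ comes from the recent preprint [12], and earlier work gives $\log n\log\log n$ in its place.

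**Lower bound (Theorem 1).** Against $f$ failures, a loss nearly linear in $f/\lambda$ cannot be avoided in general. This holds with unit capacities, one known demand and arbitrary positive costs. It also holds when a controller may redistribute the traffic after the failures, among a number of trees polynomial in $f$.

Section 2 fixes the notation and Section 3 defines the problem. Section 4 discusses earlier work. We prove the lower bound in Section 5 and the upper bound in Section 6, and compare them in Section 7. Section 8 concludes.

## 2. Notation and definitions

A network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes, $m$ links and positive rational capacities $C_e$. A capacity applies to the sum of the traffic in both directions. For $A\subseteq E$, let $C(A)=\sum_{e\in A}C_e$. We write $C_{\min}$ for the smallest capacity and set $W=C(E)/C_{\min}$.

Let $T$ be a maximal forest of a capacitated multigraph $H$. For a link $e$ of $H$, let $P_T(e)$ be the path of $T$ between the ends of $e$. Define
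$$L_H(T,g)=\sum_{e\in E(H):\ g\in P_T(e)}C_e .$$
This is the capacity of the fundamental cut of $g$ if $g\in T$, and zero otherwise. We use two known results.

**Fact A** ([9, 10, 11, 12]). *There is a function $\alpha=\alpha(n)\ge1$ such that, for every network, one can compute in polynomial time an explicit distribution on its spanning trees with $\mathbb E[L_G(T,g)]\le\alpha C_g$ for all $g\in E$. One may take $\alpha=O(\log n\log\log n)$ by [9, 10, 11], and $\alpha=O(\log n)$ by [12].*

The *strength* $\kappa_e$ of a link $e$ is the largest minimum-cut capacity of an induced subgraph containing $e$. Strengths are computable in polynomial time. For an absolute constant $\gamma$, set
$$p_e=\min\{1,\ \gamma C_e\ln n/\kappa_e\},\qquad \phi(F)=\sum_{e\in F}p_e .$$

**Fact B** (Benczúr and Karger [16]). *The constant $\gamma$ can be chosen so that the following holds. Keep each link $e$ independently with probability $p_e$, and give it capacity $C_e/p_e$ if it is kept. With probability at least $1/2$, every cut retains at least half of its original capacity.*

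We always have $\phi(F)\le|F|$. If the capacities are equal and $G$ is $\lambda$-edge-connected, then $\kappa_e\ge\lambda C_e$, so
$$\phi(F)\le \gamma|F|\ln n/\lambda. \tag{1}$$

We also need a tail bound. If $Z$ is a sum of independent variables in $[0,D]$ and $\mathbb E Z\le\mu$, then $\mathbb E\exp(Z/D)\le\exp(2\mu/D)$. Hence
$$\Pr[Z>2\mu+yD]\le \exp(-y)\qquad(y\ge0). \tag{2}$$

## 3. Problem definition

A *configuration* $\omega$ consists of distinct BridgeIDs for the nodes and a positive cost for each direction of each link. Suppose that the links in $F\subseteq E$ fail. In each component of $G-F$, the node with the lowest BridgeID becomes the root, and a shortest path tree towards it is activated. We denote the resulting forest by $T_\omega(F)$. Our results hold for every rule of breaking ties.

A *demand matrix* $d$ gives a nonnegative amount of traffic for each unordered pair of nodes. Demands whose ends are disconnected in $G-F$ are discarded. Let $\mathrm{OPT}(F,d)$ be the smallest maximum utilization, that is, traffic divided by capacity, of a fractional multicommodity flow for $d$ in $G-F$. No choice of trees in $G-F$ can do better.

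A *static design* consists of configurations $\omega_1,\dots,\omega_K$ and nonnegative shares $\theta_1,\dots,\theta_K$ with sum one. It routes the demand $\theta_i d$ on $T_{\omega_i}(F)$. We write $U(F,d)$ for the resulting maximum utilization. The problem is to choose the design in advance so that $U(F,d)/\mathrm{OPT}(F,d)$ is small for all $F$ and $d$.

We consider two variants as well. In a design *with reassignment*, the configurations are fixed but the shares may depend on $F$ and $d$. In the setting of [1], each VLAN has its own demand matrix and must use a single tree; this is treated in Corollary 1.

## 4. State of the art

The formulations in [1] concern the intact network. Failures under the MSTP have been addressed by heuristics that limit service disruption [2], and by integer programs for protection trees [3, 4]. For shortest path routing in IP networks, Fortz and Thorup [5] search heuristically for weights that tolerate link failures, and path splicing [6] uses several randomly perturbed weight vectors to improve reliability. Applegate, Breslau and Cohen [7] and Wang *et al.* [8] compute restoration routings by linear programming. Their routings are general flows and need not be shortest paths for fixed costs. We know of no earlier worst-case analysis of the ratio defined in Section 3.

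Without failures, the problem is that of oblivious routing on spanning trees. Räcke [9] derived tree distributions of low congestion from trees of low stretch, and Andersen and Feige [10] gave a general form of this reduction that covers spanning trees. The stretch bounds of Abraham and Neiman [11] and Hajiaghayi [12] then give Fact A. A factor $\Omega(\log n)$ is necessary for oblivious routing in general [13]. Recomputing this distribution for $G-F$ would require new costs after every failure.

There is one easy consequence for failures. If all surviving tree links stay active, only the traffic that crossed $F$ moves. This gives the factor $\alpha(1+C(F)/C_{\min})$. Related estimates for damaged Räcke trees are used in survivable network design by Chen *et al.* [14]. This factor depends on the capacity ratio already for one failure, and it does not improve with connectivity. Theorem 2 removes both limitations.

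The closest construction is due to Bilò, Gualà, Leucci and Proietti [15]. They give weight zero to a shortest path tree, reweight the other links, and repair the tree by a minimum spanning tree computation. Distances from the source then grow by a factor at most $2|F|+1$ over the optimum. We borrow the idea of a free working tree with fixed backup weights. Their guarantee concerns distances from one source and does not control utilization.

Several other ingredients have precedents. Cut sparsifiers were combined with tree decompositions by Mądry [17] to gain speed, whereas we use them to limit correlations. Lemma 3 is related in spirit to the exponential shifts of Miller, Peng and Xu [18], and it counts changes in a parametric shortest path tree as in [19]. Lemma 5 uses the threshold argument of the isolation lemma [20]. The network of Section 5 uses random intermediate destinations in the manner of Valiant and Brebner [21].

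## 5. The limits of static port costs

In this section, logarithms without a specified base are binary.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all integers $\lambda\ge1$ and $f\ge2\lambda$.*

*(a) There are a $\lambda$-edge-connected network with unit capacities and $O(f)$ nodes, and a demand $d$ between one pair of nodes, with the following property. For every static design there is a set $F$ with $|F|\le f$ such that $G-F$ is connected and*
$$U(F,d)\ \ge\ c\,\frac{f/\lambda}{\log^2(f/\lambda)}\ \mathrm{OPT}(F,d).$$

*(b) For every $K\ge1$, there are such a network and demand for which every design with reassignment that has $K$ configurations admits such a set $F$ with*
$$U(F,d)\ \ge\ c\,\frac{f/\lambda}{\log^2(f/\lambda)\,\log(2K)}\ \mathrm{OPT}(F,d).$$

*Proof.* We let random failures create many disjoint routes and one bottleneck. A route through the bottleneck is distributed almost like any other route, so costs chosen in advance cannot steer traffic away from it.

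*Cells.* Fix an integer $r\ge1$ and let $M=2^r$. A butterfly has nodes $(j,a)$ for $0\le j\le r$ and $a\in\{0,1\}^r$. Nodes $(j-1,a)$ and $(j,a')$ are adjacent when $a$ and $a'$ agree outside coordinate $j$. The *canonical path* from input $(0,a)$ to output $(r,b)$ visits the label $(b_1,\dots,b_j,a_{j+1},\dots,a_r)$ at level $j$.

Take a left and a right butterfly and identify their outputs. Replace each output $b$ by two adjacent *twins* $[b,0]$ and $[b,1]$, each joined to all four neighbours of that output. We call this graph a *cell*. Its *entries* are the left inputs, and its *exits* are the right inputs. A cell has two kinds of states, each specifying one route from entry $a$ to exit $a$ for every $a$.

- In the *wide state* $(z,\sigma)\in\{0,1\}^r\times\{0,1\}$, route $a$ follows the left canonical path to $[a\oplus z,\sigma]$. It crosses to the other twin and follows the right canonical path backwards to exit $a$. These $M$ routes are node-disjoint, since route $a$ has label $a\oplus(z_1,\dots,z_j,0,\dots,0)$ at level $j$.
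- In the *narrow state* $(b',\tau)\in\{0,1\}^r\times\{0,1\}$, route $a$ follows the left canonical path to $[b',\tau]$ and then the right canonical path backwards to exit $a$. We call $[b',\tau]$ the *neck*. Every entry-to-exit path in the union of these routes uses one of the two links on the left of the neck.

Fix positive costs, a direction of travel and a label $a$. Draw a wide state and a narrow state, independently and uniformly. We claim that
$$\Pr[\text{narrow route }a\text{ is strictly cheaper than wide route }a]\ge 1/8. \tag{3}$$

Let $I(b,\sigma)$ and $O(b,\sigma)$ be the costs of the left and right canonical paths between label $a$ and $[b,\sigma]$, in the direction of travel. Put
$$S(b)=\tfrac12\big(I(b,0)+I(b,1)+O(b,0)+O(b,1)\big).$$
The labels $b=a\oplus z$ and $b'$ are independent and uniform, so $S(b')\le S(b)$ with probability at least $1/2$. The narrow route costs $I(b',\tau)+O(b',\tau)$, which is at most $S(b')$ for at least one value of $\tau$. The wide route costs strictly more than $I(b,\sigma)+O(b,1-\sigma)$, which is at least $S(b)$ for at least one value of $\sigma$. This proves (3).

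*Stages.* Let $\ell=128(r+2)$. A *lane* is a sequence of $\ell$ cells, where exit $a$ of each cell is entry $a$ of the next. A *stage* consists of two disjoint lanes and two terminals. The left terminal is joined to the $2M$ entries of the lanes, and the right terminal to their $2M$ exits. A stage has $O(r^2M)$ nodes and links.

We damage a stage at random, as follows.

1. Give each cell an independent uniform wide state. This defines $2M$ internally disjoint paths between the terminals, called *strands*.
2. Choose one of the $2\ell$ cells uniformly, and replace its state by a uniform narrow state.
3. Fail every link of a cell that lies on no route of its state.
4. Restore links one at a time, each attaching an isolated node to the connected part of the stage, until the stage is connected.

Step 4 adds only pendant trees. Thus a simple path between the terminals is either one of the $M$ strands of the lane without the narrow cell, or passes through the neck. We claim that, for any fixed costs and direction,
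$$\Pr[\text{every shortest path between the terminals passes through the neck}]\ge1/64. \tag{4}$$

For a strand $P$ and a cell $i$ of its lane, let $\eta_{P,i}$ be the fraction of narrow states of that cell that would make the route of $P$ strictly cheaper. For a fixed lane and label, these are independent variables in $[0,1]$, since each depends only on the wide state of its own cell. By (3), each has mean at least $1/8$. By Hoeffding's inequality, their average is below $1/16$ with probability at most $\exp(-\ell/128)$. Since $2M\exp(-r-2)<1/2$, with probability at least $1/2$ the average is at least $1/16$ for all $2M$ strands.

Fix an outcome of step 1 with this property, and let $P^*$ be a cheapest strand. With probability $\frac1{2\ell}\sum_i\eta_{P^*,i}\ge1/32$, step 2 turns $P^*$ into a strictly cheaper path through the neck. That path is cheaper than every strand, which proves (4).

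*The network.* Place $J\ge2$ stages in series, with terminals $s_0,\dots,s_J$. Add $\lambda$ new nodes that form a clique with $s_J$, and join every node outside this clique to all $\lambda$ new nodes. A cut that splits the clique has at least $\lambda$ links. Any other cut separates some node from the clique, and so also has at least $\lambda$ links. The network is therefore $\lambda$-edge-connected.

The demand is $M$ units between $s_0$ and $s_J$. To obtain $F$, fail all links between the new nodes and the nodes outside the clique, and damage the stages independently. Then $G-F$ is connected, and $\mathrm{OPT}(F,d)\le1$ because each stage keeps $M$ disjoint strands. Both $n$ and $|F|$ are at most $c_0\lambda Jr^22^r$, for an absolute constant $c_0\ge1$.

Fix a configuration. As $G-F$ is connected, its root does not depend on $F$. Let $j_0$ be a stage containing the root, with $j_0=J$ if the root is a new node. For $j<j_0$, the active path from $s_{j-1}$ to the root begins with a shortest path from $s_{j-1}$ to $s_j$. For $j>j_0$, the symmetric statement holds. By (4), there are $J-1$ independent events of probability at least $1/64$, each forcing the active path between $s_0$ and $s_J$ through a different neck.

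For (a), take $J=2$. For fixed shares, the expected total traffic through the two necks is at least $M/64$. It is carried by four links, so some $F$ gives $U(F,d)\ge M/256$.

For (b), take $J=\lfloor512\ln K\rfloor+2$. By Chernoff's bound, a given configuration uses fewer than $(J-1)/128$ necks with probability at most $\exp(-(J-1)/512)<1/K$. Hence there is a set $F$ for which each of the $K$ configurations uses at least $J/256$ necks. Whatever the shares, the $2J$ links on the left of the necks carry at least $MJ/256$ in total. Thus $U(F,d)\ge M/512$.

Finally, choose the largest $r\ge1$ with $c_0\lambda Jr^22^r\le f$. Then $r\le\log(f/\lambda)$, and maximality gives $M>f/(8c_0\lambda Jr^2)$. Both bounds follow. If no such $r$ exists, the claimed factor is at most one for small enough $c$, and a complete graph on $\lambda+1$ nodes with $F=\emptyset$ suffices. ∎

Since (4) concerns every shortest path, the same bounds apply to routing along shortest paths for $K$ fixed weight vectors, with arbitrary splitting among paths of equal cost.

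## 6. Constructing the port costs

We first remove the demands from the problem. Let $T$ be a maximal forest of $G-F$. The traffic that $T$ sends over a link $g\in T$ is the demand across its fundamental cut. Every flow must send this demand across the same cut. Therefore, for every $g\notin F$,
$$\text{traffic on }g\text{ when }d\text{ is routed on }T\ \le\ \mathrm{OPT}(F,d)\,L_{G-F}(T,g). \tag{5}$$

It remains to find a random configuration under which $L_{G-F}(T_\omega(F),g)$ has small expectation for every $F$ and $g$. We fix the BridgeIDs arbitrarily and divide the task into three sub-problems.

- **Sub-problem 1:** choosing a working tree.
- **Sub-problem 2:** pricing the backup links.
- **Sub-problem 3:** obtaining integer PortCosts.

### 6.1. Sub-problem 1: Choosing a working tree

The loss caused by failures will be proportional to the number of failed tree links. We need this number to be small even when weighted by the load of a given link. Fact A gives no control over this correlation, so we apply it to a random subgraph.

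Draw $H\subseteq E$ as in Fact B, with capacities $\widehat C_e=C_e/p_e$. If $(V,H)$ is connected, let $\mu_H$ be the distribution that Fact A gives for it. Call $H$ *acceptable* if it is connected and
$$\mathbb E_{T\sim\mu_H}[L_G(T,g)]\le2\alpha\widehat C_g\qquad\text{for all }g\in H. \tag{6}$$
Here $L_G$ uses the original links and capacities.

Acceptability can be checked in polynomial time. It holds whenever every cut retains half of its capacity, and thus with probability at least $1/2$. We repeat the draw until $H$ is acceptable, and then draw the *working tree* $T$ from $\mu_H$.

**Lemma 2.** *For every $F\subseteq E$ and $g\notin F$,*
$$\mathbb E|T\cap F|\le2\phi(F),\qquad \mathbb E\big[(1+2|T\cap F|)\,L_G(T,g)\big]\le4\alpha(1+2\phi(F))\,C_g .$$

*Proof.* Let $\mathbb E_0$ denote expectation over one unconditioned draw of $H$. Conditioning on acceptability at most doubles the expectation of a nonnegative variable. The first bound follows from $T\subseteq H$ and $\mathbb E_0|H\cap F|=\phi(F)$.

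By (6), the second expectation is at most
$$2\,\mathbb E_0\Big[(1+2|H\cap F|)\,\mathbf 1_{g\in H}\,\frac{2\alpha C_g}{p_g}\Big].$$
Since $g\notin F$, the event $g\in H$ is independent of $H\cap F$, and the bound follows. ∎

### 6.2. Sub-problem 2: Pricing the backup links

Each link $e\notin T$ receives an independent exponential length $X_e$ of rate $C_e$. Its mean length is thus inversely proportional to its capacity, as with the customary default PortCosts.

The next lemma is the main step of the analysis. It bounds the expected load of a link by the number of changes that the shortest path tree undergoes as the length of that link increases.

**Lemma 3.** *Let $Q$ be a connected capacitated multigraph with $k+1$ nodes and a fixed root. Give its links independent exponential lengths $X_e$ of rates $C_e$. Let $B$ be the shortest path tree, which is almost surely unique. Then, for every link $g$,*
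$$\mathbb E[L_Q(B,g)]\le2k\,C_g .$$

*Proof.* Loops play no role, and we delete them. If $g$ is a bridge, then $L_Q(B,g)=C_g$ and $k\ge1$. So assume that $g$ is not a bridge.

Fix all lengths except $X_g$. Almost surely, distinct sets of these links have distinct total lengths. Let $B(x)$ be the shortest path tree when $X_g=x$. It is unique for all but finitely many $x>0$. Let $\nu_e$ be the number of times that $e$ enters or leaves $B(x)$ as $x$ increases from $0$ to $\infty$.

Consider a node $v$ other than the root. Its best simple path to the root that avoids $g$ does not depend on $x$. Neither does its best simple path that uses $g$, if there is one. As $x$ increases, $v$ switches at most once, from the latter to the former. So the link from $v$ to its parent changes at most once. Each such change accounts for at most one departure and one entry, whence
$$\sum_e\nu_e\le2k. \tag{7}$$

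We now show that, for every link $e$,
$$C_e\Pr[g\in P_B(e)]\le C_g\,\mathbb E\nu_e . \tag{8}$$
Summing (8) over $e$ and applying (7) proves the lemma.

For $e=g$, the event in (8) is $g\in B$. As $g$ is not a bridge, it is absent from $B(x)$ for large $x$. Hence $g\in B$ implies $\nu_g\ge1$ almost surely, and (8) holds. If $e\ne g$ is a bridge, then $P_B(e)=\{e\}$ and the left side is zero.

Now let $e=\{u,v\}\ne g$ not be a bridge. Condition on all lengths except $X_e$ and $X_g$. Let $\pi_x$ denote distance to the root in $Q-e$ when $X_g=x$, and put
$$h(x)=|\pi_x(u)-\pi_x(v)|.$$
This function is continuous and piecewise linear, with finitely many pieces and slopes in $\{-1,0,1\}$. Apart from ties, we have two facts.

- The link $e$ is absent from $B(x)$ exactly when $X_e>h(x)$. In that case, $B(x)$ is the shortest path tree of $Q-e$.
- The derivative of $\pi_x(u)$ is $1$ if the path from $u$ to the root in that tree uses $g$, and $0$ otherwise. The same holds for $v$. The tree path between $u$ and $v$ is the symmetric difference of these two paths, so it contains $g$ exactly when $|h'(x)|=1$.

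The event $g\in P_B(e)$ requires $e\notin B$. Under our conditioning, it follows that
$$
\begin{aligned}
C_e\Pr[g\in P_B(e)]
&=C_e\int_0^\infty C_g\exp(-C_gx)\,\exp(-C_eh(x))\,|h'(x)|\,dx\\
&\le C_g\int_0^\infty C_e\exp(-C_eh(x))\,|h'(x)|\,dx\\
&=C_g\int_0^\infty C_e\exp(-C_ey)\ \#\{x>0:h(x)=y\}\,dy .
\end{aligned}
$$
The last step substitutes $y=h(x)$ on each piece of nonzero slope.

For all but finitely many $y$, the function $h$ crosses the level $y$ at every solution of $h(x)=y$. By the first fact, the number of solutions is then the value of $\nu_e$ when $X_e=y$. So the last integral is the conditional expectation of $\nu_e$. Averaging over the remaining lengths gives (8). ∎

We apply this lemma to the repair of the working tree. Given $F$, let $k=|T\cap F|$. Contract the $k+1$ components of $T-F$ in $G-F$. This gives a multigraph $Q$ with link set $E\setminus(T\cup F)$.

In each component of $Q$, take the shortest path tree for the lengths $X_e$, rooted at the node that contains the lowest BridgeID. Let $B$ be the union of these trees, and define
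$$T^F=(T\setminus F)\cup B .$$
This is a shortest path forest of $G-F$ when the links of $T$ have length zero.

**Lemma 4.** *For every $F\subseteq E$ and $g\notin F$,*
$$\mathbb E[L_{G-F}(T^F,g)]\le12\alpha(1+\phi(F))\,C_g .$$

*Proof.* Condition on $T$. If $g\notin T$, then $L_{G-F}(T^F,g)=L_Q(B,g)$. Its expectation is at most $2kC_g$, by Lemma 3 applied to the component of $Q$ containing $g$.

Suppose that $g\in T$. We claim that
$$L_{G-F}(T^F,g)\le L_G(T,g)+\sum_{b\notin T\cup F:\ g\in P_T(b)}L_Q(B,b). \tag{9}$$

Consider a link $e$ counted on the left. If $e=g$, it is counted in $L_G(T,g)$. Otherwise $e\notin T^F$, and $g$ lies on the cycle formed by $e$ and $P_{T^F}(e)$. The links of this cycle outside $T$ are $e$ and the links of the path $P_B(e)$ in $Q$.

Every cycle of $G$ is the symmetric difference of the fundamental cycles, with respect to $T$, of its links outside $T$. Hence $g\in P_T(e)$, or $g\in P_T(b)$ for some $b\in P_B(e)$. In either case $C_e$ is counted on the right, which proves (9).

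The capacities of the links $b$ in (9) sum to at most $L_G(T,g)$. By Lemma 3, the right side has conditional expectation at most $(1+2k)L_G(T,g)$. In both cases, therefore,
$$\mathbb E[L_{G-F}(T^F,g)\mid T]\le(1+2k)L_G(T,g)+2kC_g .$$
By Lemma 2, the unconditional expectation is at most $(4\alpha+8\alpha\phi(F)+4\phi(F))C_g$. As $\alpha\ge1$, the lemma follows. ∎

### 6.3. Sub-problem 3: Obtaining integer PortCosts

Set $X_e=0$ for $e\in T$, and let $N=nW\,C(E)$. Give both ports of each link $e$ the cost
$$w_e=1+\lfloor NX_e\rfloor .$$
This completes the definition of the random configuration $\omega$. It can be drawn in expected polynomial time, as the exponential variables are needed only to precision $1/N$. It depends on neither $F$ nor $d$.

**Lemma 5.** *For every $F\subseteq E$, we have $\Pr[T_\omega(F)\ne T^F]\le1/W$.*

*Proof.* Condition on $T$. Let $\pi(v)$ be the distance from $v$ to its root in $G-F$, for the lengths $X$. Define the *slack* of a surviving link $e=\{u,v\}$ as $X_e-|\pi(u)-\pi(v)|$, which is nonnegative.

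Suppose that every surviving link outside $T^F$ has slack at least $n/N$. The path from $v$ to its root in $T^F$ has $w$-cost at most $N\pi(v)+n-1$. Any other simple path from $v$ to the root uses a link outside $T^F$. Its $X$-length is then at least $\pi(v)+n/N$, and its $w$-cost is at least $N\pi(v)+n$. So all shortest paths for $w$ are unique, and $T_\omega(F)=T^F$.

It remains to bound the probability of a small slack. Bridges of $G-F$ belong to $T^F$, so consider a link $e=\{u,v\}\notin T\cup F$ that is not a bridge. Let $h_e$ be the absolute difference of the distances from $u$ and $v$ to the root in $G-F-e$. This quantity is independent of $X_e$.

If $e\notin T^F$, then deleting $e$ changes no distance to the root, and its slack is $X_e-h_e$. The density of $X_e$ is at most $C_e$, so
$$\Pr[0\le X_e-h_e<n/N]\le nC_e/N .$$
The sum over all links is at most $nC(E)/N=1/W$. ∎

### 6.4. Complete designs

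No fundamental cut has capacity above $C(E)$. The exceptional event of Lemma 5 therefore adds at most $C(E)/W=C_{\min}$ to the expectation in Lemma 4. For all $F$ and all $g\notin F$, we obtain
$$\mathbb E\big[L_{G-F}(T_\omega(F),g)\big]\le13\alpha(1+\phi(F))\,C_g . \tag{10}$$

**Theorem 2.** *Let $G$ be any network and let $K\ge mW$ be an integer. Draw $K$ independent configurations as above, and give each the share $1/K$. With probability at least $1/2$, all PortCosts are positive integers not exceeding $1+nW^2\ln(4mK)$, and*
$$U(F,d)\le29\,\alpha\,(1+\phi(F))\ \mathrm{OPT}(F,d)$$
*holds simultaneously for all $F\subseteq E$ and all demand matrices $d$.*

*Proof.* Fix $F$ and $g\notin F$. The variables $L_{G-F}(T_{\omega_i}(F),g)/C_g$ are independent and lie in $[0,W]$. Apply (10), and (2) with $y=3m$. Except with probability $\exp(-3m)$, their average is at most
$$26\alpha(1+\phi(F))+3mW/K\le29\alpha(1+\phi(F)).$$
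There are at most $m2^m$ pairs $(F,g)$, and $m2^m\exp(-3m)<1/4$. So with probability at least $3/4$ this bound holds for all pairs. By (5), it implies the stated inequality for every $d$.

Each exponential variable exceeds $\ln(4mK)/C_e$ with probability $1/(4mK)$. With probability at least $3/4$, none does. Since $N/C_{\min}=nW^2$, the bound on the costs follows. ∎

The same configurations can be used in the setting of [1], where the traffic of a VLAN cannot be divided among trees.

**Corollary 1.** *Consider any number of VLANs with given demand matrices $d_1,\dots,d_K$, each of total volume at most $D$, and let $d=\sum_i d_i$. Give each VLAN one independent configuration. With probability at least $3/4$, for every $F\subseteq E$, the maximum utilization after the failure of $F$ is at most*
$$26\alpha(1+\phi(F))\,\mathrm{OPT}(F,d)+\big((|F|+1)\ln m+3\big)\frac{D}{C_{\min}} .$$

*Proof.* Fix $F$ and $g\notin F$. The amounts of traffic that the VLANs place on $g$ are independent and lie in $[0,D]$. All configurations have the same law, so the expected total equals the expected traffic on $g$ when all of $d$ uses one random configuration. By (5) and (10), this is at most $13\alpha(1+\phi(F))C_g\,\mathrm{OPT}(F,d)$.

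Apply (2) with $y=(|F|+1)\ln m+3$. The error probabilities, summed over $g$ and $F$, are at most
$$\exp(-3)\sum_{F\subseteq E}m^{-|F|}=\exp(-3)(1+1/m)^m<1/4. \qquad ∎$$

## 7. Comparing the bounds

In this section we take $\alpha=O(\log n)$.

**Corollary 2.** *Every network has one static design, with the number of trees and the PortCosts polynomial in $m$ and $W$, whose ratio $U(F,d)/\mathrm{OPT}(F,d)$ satisfies the following bounds for all demands and all values of $f$ and $q$.*

1. *After any $f$ link failures, it is $O((1+f)\log n)$.*
2. *If the capacities are equal and the network is $\lambda$-edge-connected, it is $O(\log n+(f/\lambda)\log^2n)$ after any $f$ link failures.*
3. *If, in addition, the maximum degree is $O(\lambda)$, it is $O(\log n+q\log^2n)$ after any $q$ switch failures, including failures of roots.*

*Proof.* Apply Theorem 2 with $K=\lceil mW\rceil$. The first bound uses $\phi(F)\le|F|$, and the second uses (1). For the third, let $F$ consist of the $O(q\lambda)$ links incident to the failed switches. Theorem 2 allows $G-F$ to be disconnected, and each component elects its own root. ∎

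For constant $f$, the first bound has the optimal order, since oblivious routing can lose $\Omega(\log n)$ without any failure [13].

For large $f$, the networks of Theorem 1 have $n=O(f)$. On these networks, the first bound exceeds that of Theorem 1(a), with $\lambda=1$, by a factor $O(\log^3 f)$. The second exceeds it by a factor $O(\log^4 f)$, for all $f\ge2\lambda$. Thus, up to polylogarithmic factors, the best worst-case ratio is $1+f$ for arbitrary networks, and $1+f/\lambda$ for $\lambda$-edge-connected networks with equal capacities.

By Theorem 1(b), neither conclusion changes when the demand is known and traffic may be reassigned among polynomially many trees. To guarantee a ratio $(f/\lambda)^{1-\varepsilon}$ through reassignment, for fixed $\varepsilon>0$, one needs $\log(2K)=\Omega\big((f/\lambda)^{\varepsilon}/\log^2(f/\lambda)\big)$.

## 8. Summary and conclusions

We studied how well the MSTP can balance traffic after failures when its parameters stay fixed. The construction gives cost one to a random working tree, and independent exponential costs, scaled by inverse capacity, to the other links. Its loss grows linearly with the number of failures, discounted by connectivity, and does not depend on the capacity ratio. No static design improves on it in the worst case by more than polylogarithmic factors.

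These results are asymptotic. The number of trees and the range of costs in Theorem 2 can exceed what current switches support. Corollary 1 allows any number of trees, but its additive term is small only when each VLAN carries little traffic.

Two questions remain open. The first is whether $O((1+f)\log n)$ can be improved to $O(f+\log n)$. The second is whether, in arbitrary networks, $q$ switch failures can be tolerated with a loss polynomial in $q$ and $\log n$.
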